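# A SHORT PROOF OF THE ASYMPTOTIC RELATIONS BETWEEN *L*- AND *M*-ESTIMATORS IN THE LINEAR MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jurečková and Welsh (1990) showed that, apart from a shift of the intercept, a one-step *L*-estimator and its related *M*-estimator differ by $O_p(n^{-1})$, or by $O_p(n^{-3/4})$ when individual quantiles receive weight. We give a short, self-contained proof under slightly weaker conditions, and correct a scale factor in the intercept. The design has bounded fourth moments, the initial and scale estimators are root-$n$ consistent, and the errors are i.i.d. with a bounded, positive, continuous density. The weight function is piecewise Lipschitz, and is trimmed unless the errors have finite variance. At weighted quantiles the density is locally Lipschitz and is estimated at rate $n^{-1/4}$. The first rate is obtained from means and variances, with no empirical process theory. The second needs one further elementary lemma.

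*Key words and phrases:* Asymptotic equivalence, Bahadur representation, one-step estimator, robust regression.

## 1. Introduction

Let the observations follow the linear model

$$Y_j=x_j'\theta_0+Z_j,\qquad 1\le j\le n. \tag{1.1}$$

The design vectors $x_j\in\mathbb R^p$ are known and may depend on $n$, the first coordinate of $\theta_0$ is zero, and the $Z_j$ are independent copies of a variable $Z$ with distribution function $F$. No symmetry is assumed, so each method of estimation has its own intercept. Write $a_1=(1,0,\dots,0)'$ and $\Gamma_n=n^{-1}\sum x_jx_j'$.

Jurečková and Welsh (1990), cited below as JW, compared two families of estimators. The first is due to Welsh (1987). Take a weight function $h$ on $(0,1)$, put $H(u)=\int_0^uh$, and take weights $w_i$ at points $0<q_1<\dots<q_m<1$, with $H(1)+\sum w_i=1$. Let

$$T_L(G)=\int_0^1G^{-1}(u)\,dH(u)+\sum_{i=1}^mw_iG^{-1}(q_i).$$

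Let $\theta_n$ be an initial estimator with first coordinate zero, and let $G_n$ be the empirical distribution function of the residuals $r_j=Y_j-x_j'\theta_n$. The *one-step L-estimator* is

$$\lambda_n=\theta_n+T_L(G_n)a_1-D_n^{-1}R_n, \tag{1.2}$$

where

$$R_n=\frac1n\sum_{j}x_j\Big[\int\{I(r_j\le y)-G_n(y)\}h(G_n(y))\,dy+\sum_{i}\frac{w_i}{\phi_n(q_i)}\{I(r_j\le G_n^{-1}(q_i))-q_i\}\Big]$$

and $\phi_n(q_i)$ estimates the error density at $y_i=F^{-1}(q_i)$. For type I, $D_n=n^{-1}\sum_j x_jx_j'\{h(G_n(r_j))+\sum_i w_i\}$. For type II, $D_n=\Gamma_n$.

For the second family, take a score $\psi$, a statistic $\sigma_n>0$ estimating a scale $\sigma>0$, and a number $\tau$ with $E\psi((Z-\tau)/\sigma)=0$. Put $s=1$ if $\psi$ has no jumps and $s=3/4$ otherwise. As in JW, an *M-estimator* is a sequence $\mu_n$ for which

$$n^{-1}\sum_jx_j\psi((Y_j-x_j'\mu_n)/\sigma_n)=O_p(n^{-s}), \tag{1.3}$$

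$$\mu_n-\theta_0-\tau a_1=O_p(n^{-1/2}). \tag{1.4}$$

The main result of JW, their Theorems 6.1 and 6.2 and the combination of the two, pairs each $\lambda_n$ with a related score. Under the design, smoothness and consistency conditions of Section 2, it reads

$$\lambda_n-\mu_n=(\sigma_n/\sigma)\,T_L(F)\,a_1+O_p(n^{-s}), \tag{1.5}$$

with $s=1$ if $m=0$ and $s=3/4$ otherwise. We prove (1.5) for both types of estimator, together with the two Bahadur representations behind it. One-step *M*-estimators, which JW also study, are not needed for (1.5) and are not our subject.

Relations of this kind in the location model go back to Jaeckel (1971) and Jurečková (1986); see Hönschová and Rublík (2009) for later work on the $n^{-1}$ remainder of *L*-statistics. In regression, JW rely on the second-order uniform linearity theorems of Jurečková and Sen (1989), on the bounds of Koul (1969) and Bickel (1973) for the residual empirical process, and on results of Welsh (1986, 1987). Jurečková and Sen (1996) give an account of this theory, and Omelka (2010) expands *M*-estimators one term further. The representations of He and Shao (1996) and Wu (2007) apply more widely, but their remainders carry logarithmic or iterated logarithmic factors. General maximal inequalities such as those of Pollard (1990) avoid these factors, at the cost of the entropy theory on which they rest.

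None of these results is used here. We rely on three observations.

1. If $\psi$ has no jumps, the Taylor remainder has a bound that does not involve the parameter. Uniformity then follows from Markov's inequality.
2. The error made in turning $\lambda_n$ into a Newton step is an integral. A pointwise second-moment bound on the residual process therefore suffices.
3. At a jump, we bracket the $j$th indicator by ramps of width $n^{-3/4}|x_j|^2$. This width makes the bias negligible and gives all normalised summands the same Lipschitz constant. Kolmogorov's dyadic argument then applies directly, without truncation, symmetrisation or coupling.

The third observation is needed only when $m>0$. Bracketing by monotonicity and the smoothing of indicators are standard devices. Franguridi, Gafarov and Wüthrich (2021) also pass to a Hölder continuous process, by a strong coupling, and obtain a rate slightly slower than $n^{-3/4}$. The integral formula for $T_L(G)-T_L(F)$ is classical (see Boos (1979)). The existence and consistency arguments in Section 4 are those of JW and Jurečková (1977).

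Section 2 lists the conditions. The representations are proved in Sections 3 and 4, and (1.5) is deduced in Section 5.

## 2. Notation and conditions

The following design condition is in force throughout.

CONDITION. (D) $x_{j1}=1$, $n^{-1}\sum x_j=a_1$, $n^{-1}\sum|x_j|^4=O(1)$, and $\Gamma_n$ has a non-singular limit.

Thus $\Gamma_na_1=a_1$ and $1\le|x_j|\le Cn^{1/4}$. Here and below, $C$ denotes constants independent of $n$, $j$ and $y$, and $n$ is taken to be large.

For *L*-estimators we use the following conditions.

CONDITION. (L1) $b=\theta_n-\theta_0=O_p(n^{-1/2})$;

(L2) $F$ has a bounded, positive, continuous density $f$;

(L3) $h$ is the sum of a Lipschitz function and a step function with finitely many steps. Either $h$ is *trimmed*, that is, zero outside some $[\alpha,\beta]\subset(0,1)$, or $EZ^2<\infty$;

(L4) for $1\le i\le m$, $f$ is Lipschitz near $y_i$ and $\phi_n(q_i)-f(y_i)=O_p(n^{-1/4})$.

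We extend $h$ to $[0,1]$ by continuity. These conditions follow from the ones JW use for their *L*-representation, and only (L3) needs comment. JW require a local supremum of the derivative of the continuous part of $h$ to be $F$-integrable. Since $f>0$, this forces the derivative to be bounded, which is also how their proof uses the condition. For untrimmed $h$, their tail condition implies $\int\{F(1-F)\}^{1/2}dy<\infty$. By monotonicity $|y|\{F(y)(1-F(y))\}^{1/2}$ is then bounded, so $\int|y|F(1-F)\,dy<\infty$ and $EZ^2<\infty$. Their additional Condition (E) will not be needed.

Call a function $\Psi$ *regular* if $\Psi=\Psi_0+\sum_{l=1}^kd_lI(\cdot>z_l)$, where $F$ has a Lipschitz density $f$ near each $z_l$, and $\Psi_0$ is an indefinite integral of a function $\Psi_0'$ with

$$E\{(1+Z^2)\Psi_0'(Z)^2\}<\infty,\qquad E\{(1+|Z|)\,\omega_\varepsilon(Z)\}=O(\varepsilon)\quad(\varepsilon\downarrow0). \tag{2.1}$$

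Here $\omega_\varepsilon(z)=\sup\{|\Psi_0'(z+u)-\Psi_0'(z)|:|u|\le\varepsilon(1+|z|)\}$. For such $\Psi$ put

$$\gamma=E\Psi_0'(Z)+\sum_l d_lf(z_l),\qquad\gamma^*=EZ\Psi_0'(Z)+\sum_l d_lz_lf(z_l).$$

For *M*-estimators we take $\tau=0$. The general case follows on replacing $Z_j$ by $Z_j-\tau$ and $\theta_0$ by $\theta_0+\tau a_1$.

CONDITION. (M1) $\sigma_n-\sigma=O_p(n^{-1/2})$;

(M2) $\Psi(z)=\psi(z/\sigma)$ is regular, $E\Psi(Z)=0$, $E\Psi(Z)^2<\infty$ and $\gamma>0$.

The score *related* to $\lambda_n$ is $\psi(z)=\Psi_L(\sigma z)$, where

$$\Psi_L(z)=\Psi_h(z)-\sum_i\frac{w_i}{f(y_i)}\{I(z\le y_i)-q_i\},\qquad\Psi_h(z)=-\int\{I(z\le y)-F(y)\}h(F(y))\,dy.$$

LEMMA 2.1. *Under* (L2)–(L4), $\Psi_h$ *is regular with* $\gamma=H(1)$, *and the related score satisfies* (M2) *with* $\gamma=1$ *and* $\gamma^*=T_L(F)$.

PROOF. The derivative $\Psi_h'=h\circ F$ is bounded, and is the sum of a Lipschitz function and a step function. Hence

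$$\omega_\varepsilon(z)\le C\varepsilon(1+|z|)+C\sum_vI\{|z-v|\le\varepsilon(1+|z|)\},$$

where $v$ runs over the finitely many steps. For $\varepsilon\le1/2$, a non-zero indicator forces $1+|z|\le2(1+|v|)$. As $f$ is bounded, the indicators contribute $O(\varepsilon)$ to the second expectation in (2.1).

If $EZ^2<\infty$, both parts of (2.1) follow. If $h$ is trimmed, they follow because $\Psi_h'$ and $\omega_\varepsilon$ vanish outside a fixed compact set. Also $\Psi_L$ grows at most linearly and is bounded in the trimmed case, so $E\Psi_L(Z)^2<\infty$. Fubini's theorem gives $E\Psi_L(Z)=0$.

Finally, $Eh(F(Z))=H(1)$, $EZh(F(Z))=\int F^{-1}dH$, and the jump of $\Psi_L$ at $y_i$ is $w_i/f(y_i)$. This gives the stated constants. □

## 3. Representations for one-step *L*-estimators

Put $M_n(t,\rho)=n^{-1}\sum x_j\Psi(\rho(Z_j-x_j't))$. The first two lemmas show that, for regular $\Psi$ and each fixed $B$,

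$$M_n(t,\rho)=M_n(0,1)-\gamma\Gamma_nt+\gamma^*(\rho-1)a_1+O_p(n^{-s}) \tag{3.1}$$

uniformly in $|t|\le Bn^{-1/2}$ and $|\rho-1|\le Bn^{-1/2}$. Since (3.1) is linear in $\Psi$, the continuous part and the jumps can be taken one at a time. By uniformity, (3.1) may be applied to any random $t$ and $\rho-1$ of order $O_p(n^{-1/2})$.

LEMMA 3.1. *If* $\Psi$ *is regular and has no jumps, then* (3.1) *holds with* $s=1$.

PROOF. Write $\rho(Z_j-x_j't)=Z_j+u_j$, where $u_j=(\rho-1)Z_j-\rho x_j't$. Then $|u_j|\le\varepsilon_j(1+|Z_j|)$, where $\varepsilon_j=2Bn^{-1/2}|x_j|$ and $\max\varepsilon_j\to0$. Therefore

$$|\Psi(Z_j+u_j)-\Psi(Z_j)-u_j\Psi'(Z_j)|\le\varepsilon_j(1+|Z_j|)\,\omega_{\varepsilon_j}(Z_j).$$

The right side is free of $(t,\rho)$ and has mean at most $C\varepsilon_j^2$. Since $n^{-1}\sum|x_j|\varepsilon_j^2=O(n^{-1})$, Markov's inequality gives, uniformly,

$$M_n(t,\rho)-M_n(0,1)=(\rho-1)\,\frac1n\sum x_jZ_j\Psi'(Z_j)-\rho\Big\{\frac1n\sum x_jx_j'\Psi'(Z_j)\Big\}t+O_p(n^{-1}).$$

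By Chebyshev's inequality, the two averages are within $O_p(n^{-1/2})$ of $\gamma^*a_1$ and $\gamma\Gamma_n$. □

LEMMA 3.2. *If* $F$ *has a Lipschitz density near* $y$, *then* (3.1) *holds for* $\Psi=I(\cdot\le y)$, *with* $\gamma=-f(y)$, $\gamma^*=-yf(y)$ *and* $s=3/4$.

PROOF. As $x_j'a_1=1$, we have $M_n(t,\rho)=M_n(t+y(\rho^{-1}-1)a_1,1)$. Also $\rho^{-1}-1=-(\rho-1)+O(n^{-1})$. So it suffices to treat $\rho=1$.

Let $c_j$ be the positive part, or the negative part, of a fixed coordinate of $x_j$. Rescale $t$ to the unit ball by putting $\Delta_j(t)=Bn^{-1/2}x_j't$. We must show that

$$n^{-1/4}\sum c_j\{I(Z_j\le y+\Delta_j(t))-I(Z_j\le y)\}=n^{-1/4}f(y)\sum c_j\Delta_j(t)+O_p(1) \tag{3.2}$$

uniformly in $|t|\le1$. Set $\delta_j=n^{-3/4}|x_j|^2$ and

$$g_j^\pm(t)=n^{-1/4}c_j\Big\{\int_0^1I(Z_j\le y+\Delta_j(t)\pm u\delta_j)\,du-I(Z_j\le y)\Big\}.$$

The left side of (3.2) lies between $\sum g_j^-(t)$ and $\sum g_j^+(t)$. It is therefore enough to prove (3.2) for each of these two sums. Fix a sign and drop it from the notation.

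Both $\Delta_j(t)$ and $\delta_j$ are uniformly $O(n^{-1/4})$, so only the density near $y$ is involved. Since $\Delta_j(t)^2\le C\delta_j$,

$$Eg_j(t)=n^{-1/4}c_j\{f(y)\Delta_j(t)+O(\delta_j)\},\qquad E|g_j(0)|\le Cn^{-1/4}c_j\delta_j.$$

Moreover $n^{-1/4}\sum c_j\delta_j\le n^{-1}\sum|x_j|^3=O(1)$. Thus $\sum Eg_j(t)$ has the required form, and $S(t)=\sum\{g_j(t)-Eg_j(t)\}$ satisfies $E|S(0)|\le C$. It remains to bound $\sup_t|S(t)-S(0)|$.

As a function of $\Delta_j$, the integral in $g_j$ is monotone, takes values in $[0,1]$, and has slope at most $1/\delta_j$. Its expectation has slope at most $C$. Hence

$$|g_j(t)-g_j(\tilde t)|\le B|t-\tilde t|,\qquad\sum_jE\{g_j(t)-g_j(\tilde t)\}^2\le\frac Cn\sum_j|x_j|^3\,|t-\tilde t|\le C|t-\tilde t|.$$

Suppose $|t-\tilde t|\le2^{1-\nu}$ with $\nu\ge1$, and put $\kappa_\nu=C2^{-\nu/2}$ with $C$ large. Then $S(t)-S(\tilde t)$ is a sum of independent centred variables, each bounded by $\kappa_\nu$, with total variance at most $\kappa_\nu^2$. The inequality $e^w\le1+w+w^2$, valid for $|w|\le1$, gives $E\exp(\pm\{S(t)-S(\tilde t)\}/\kappa_\nu)\le e$. By Jensen's inequality, the largest absolute value among $N$ such increments has mean at most $\kappa_\nu\log(2eN)$.

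Take $2^{-\nu}$-nets $T_\nu$ of the unit ball, with $T_0=\{0\}$ and $|T_\nu|\le2^{(\nu+2)p}$. Link each point of $T_\nu$ to a nearest point of $T_{\nu-1}$. Every net point is joined to $0$ by at most one link of each level. The union of the nets is dense and $S$ is continuous, so

$$E\sup_{|t|\le1}|S(t)-S(0)|\le\sum_{\nu\ge1}\kappa_\nu\log\big(2e\,2^{(\nu+2)p}\big)\le C.\qquad\square$$

The next lemma contains what we need to know about the residuals. Let

$$U_n(y)=n^{-1}\sum x_j\{I(r_j\le y)-F(y)\},$$

whose first coordinate is $G_n(y)-F(y)$. Let $\Omega_n(y)$ be the oscillation of $h$ on the closed interval between $F(y)$ and $G_n(y)$.

LEMMA 3.3. *Under* (L1)–(L3):

(a) $G_n^{-1}(u)-F^{-1}(u)=O_p(n^{-1/2})$ *for each* $0<u<1$;

(b) $\int|U_n(y)|\,\Omega_n(y)\,dy=O_p(n^{-1})$;

(c) *for the type I estimator,* $D_n=\Gamma_n+O_p(n^{-1/2})$.

PROOF. By (L1) we may fix a large $B$ and work on the event $|b|\le Bn^{-1/2}$. There $|r_j-Z_j|\le\eta_j=Bn^{-1/2}|x_j|$, so $|G_n-F|\le|U_n|\le V_n$, where

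$$V_n(y)=\Big|\frac1n\sum x_j\{I(Z_j\le y)-F(y)\}\Big|+\frac1n\sum|x_j|\,I(|Z_j-y|\le\eta_j).$$

This bound does not involve $b$. Let $\pi(y)$ be the mean of its second term. Both $\sup\pi$ and $\int\pi$ are $O(n^{-1/2})$, and the variance of that term is at most $n^{-1}\max|x_j|\,\pi(y)$. Thus

$$EV_n(y)^2\le Cn^{-1}F(y)\{1-F(y)\}+Cn^{-1/2}\pi(y).$$

It follows that

$$\sup_yEV_n(y)^2\le C/n,\qquad\text{and}\qquad\int EV_n(y)^2dy\le C/n\ \text{ if }E|Z|<\infty. \tag{3.3}$$

(a) Since $f(F^{-1}(u))>0$, Chebyshev's inequality and (3.3) show that

$$G_n(F^{-1}(u)-Kn^{-1/2})<u<G_n(F^{-1}(u)+Kn^{-1/2}) \tag{3.4}$$

fails on our event with probability at most $C/K^2$, for large $n$. Here $C$ does not depend on $K$. This proves (a).

(b) Let $A$ consist of the steps of $h$, together with $\alpha$ and $\beta$ if $h$ is trimmed. Fix a large $K$ and restrict further to the event that (3.4) holds for all $u\in A$. Let $J_n$ be the union of the closed intervals with centres $F^{-1}(u)$, $u\in A$, and radius $Kn^{-1/2}$. Let $J=[F^{-1}(\alpha),F^{-1}(\beta)]$ in the trimmed case and $J=\mathbb R$ otherwise.

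For $y\notin J_n$, monotonicity puts $F(y)$ and $G_n(y)$ strictly on the same side of each $u\in A$. Hence $\Omega_n(y)\le CV_n(y)I(y\in J)$ for such $y$, and

$$\int|U_n|\,\Omega_n\,dy\le C\int_{J_n}V_n\,dy+C\int_JV_n^2\,dy.$$

By (3.3), both integrals on the right have mean $O(n^{-1})$.

(c) Let $F_n$ be the empirical distribution function of the $Z_j$. On the same event,

$$|h(G_n(r_j))-h(F(Z_j))|\le C|G_n(r_j)-F(Z_j)|+CI\{\operatorname{dist}(Z_j,J_n)\le\eta_j\},$$

$$|G_n(r_j)-F(Z_j)|\le|F_n(Z_j)-F(Z_j)|+\frac1n\sum_{i\ne j}I(|Z_i-Z_j|\le\eta_i+\eta_j).$$

Conditioning on $Z_j$ in the second line shows that the combined bound has mean at most $Cn^{-1/2}|x_j|$. So replacing $h(G_n(r_j))$ by $h(F(Z_j))$ changes $D_n$ by $O_p(n^{-1/2})$. After this replacement the matrix has mean $\Gamma_n$, and its entries have variance $O(n^{-1})$. □

THEOREM 3.1. *Suppose that* (D) *and* (L1)–(L4) *hold. Then, for an estimator of either type,*

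$$\lambda_n-\theta_0-T_L(F)a_1=\Gamma_n^{-1}\,\frac1n\sum_jx_j\Psi_L(Z_j)+O_p(n^{-s}),$$

*where* $s=1$ *if* $m=0$ *and* $s=3/4$ *otherwise.*

PROOF. We begin with type II. Integrating $G_n^{-1}(u)-F^{-1}(u)=\int\{I(u\le F(y))-I(u\le G_n(y))\}\,dy$ against $dH(u)$ gives

$$\int(G_n^{-1}-F^{-1})\,dH=-\int\{H(G_n)-H(F)\}\,dy.$$

Using $H(1)+\sum w_i=1$ and $\Gamma_na_1=a_1$, we can therefore write (1.2) as

$$\Gamma_n\{\lambda_n-\theta_0-T_L(F)a_1\}=W_0+\sum_iw_iW_i,$$

where, with $t_i=b+\{G_n^{-1}(q_i)-y_i\}a_1$,

$$W_0=H(1)\Gamma_nb-a_1\int\{H(G_n)-H(F)\}\,dy-\int\{U_n-(G_n-F)a_1\}h(G_n)\,dy,$$

$$W_i=\Gamma_nt_i-\frac1{\phi_n(q_i)}\,\frac1n\sum_jx_j\{I(Z_j-x_j't_i\le y_i)-q_i\}.$$

In $W_0$, replace $H(G_n)-H(F)$ by $(G_n-F)h(F)$, and $h(G_n)$ by $h(F)$. The total error is at most $2\int|U_n|\Omega_n\,dy=O_p(n^{-1})$. The terms in $a_1$ cancel, and $-\int U_nh(F)\,dy=n^{-1}\sum x_j\Psi_h(r_j)$. By Lemmas 2.1 and 3.1,

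$$W_0=H(1)\Gamma_nb+\frac1n\sum x_j\Psi_h(Z_j-x_j'b)+O_p(n^{-1})=\frac1n\sum x_j\Psi_h(Z_j)+O_p(n^{-1}).$$

Next, $t_i=O_p(n^{-1/2})$ by Lemma 3.3(a), and $Q_i=n^{-1}\sum_jx_j\{I(Z_j\le y_i)-q_i\}=O_p(n^{-1/2})$. Lemma 3.2 and (L4) give

$$W_i=\Gamma_nt_i-\frac{Q_i+f(y_i)\Gamma_nt_i+O_p(n^{-3/4})}{f(y_i)+O_p(n^{-1/4})}=-\frac{Q_i}{f(y_i)}+O_p(n^{-3/4}).$$

Adding these expansions proves the result for type II.

The two types differ by $(\Gamma_n^{-1}-D_n^{-1})R_n$. By Lemma 3.3(c), it suffices to show that $R_n=O_p(n^{-1/2})$. For all coordinates but the first, this follows from (1.2) and the type II result.

The first coordinate is $\sum_iw_i\phi_n(q_i)^{-1}\{G_n(G_n^{-1}(q_i))-q_i\}$. A tie among $p+1$ residuals would put the corresponding errors in a fixed proper subspace of $\mathbb R^{p+1}$, which has probability zero. So this coordinate is $O_p(n^{-1})$. In particular, it is immaterial whether one adopts JW's convention $G_n(G_n^{-1}(q))=q$. □

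## 4. Representations for *M*-estimators

Write $M(t)=M_n(t,\sigma/\sigma_n)$, so that the left side of (1.3) is $M(\mu_n-\theta_0)$.

THEOREM 4.1. *Suppose that* (D), (M1) *and* (M2) *hold. Then every M-estimator satisfies*

$$\mu_n-\theta_0=\gamma^{-1}\Gamma_n^{-1}\,\frac1n\sum_jx_j\Psi(Z_j)-\frac{\gamma^*}{\gamma}\Big(\frac{\sigma_n}\sigma-1\Big)a_1+O_p(n^{-s}). \tag{4.1}$$

*Moreover, let* $\hat\theta_n-\theta_0=O_p(n^{-1/2})$. *Then:*

(a) $\hat\theta_n+\gamma^{-1}\Gamma_n^{-1}M(\hat\theta_n-\theta_0)$ *is an M-estimator;*

(b) *if* $\psi$ *has no jumps, the left side of* (1.3) *has a zero with probability tending to one, and a zero nearest to* $\hat\theta_n$ *is an M-estimator;*

(c) *if* $\psi$ *is non-decreasing,* (1.3) *implies* (1.4).

PROOF. Let $t^*$ be the right side of (4.1) without the remainder. Then $t^*=O_p(n^{-1/2})$. Since $\sigma/\sigma_n-1=-(\sigma_n/\sigma-1)+O_p(n^{-1})$, (3.1) becomes

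$$M(t)=\gamma\Gamma_n(t^*-t)+O_p(n^{-s}),\qquad\text{uniformly in }|t|\le Bn^{-1/2}. \tag{4.2}$$

Taking $t=\mu_n-\theta_0$ proves (4.1). By (4.2), the estimator in (a) equals $\theta_0+t^*+O_p(n^{-s})$, and a second use of (4.2) shows that it satisfies (1.3).

Let $c>0$ be a lower bound for the eigenvalues of $\gamma\Gamma_n$. If $B$ is large, (4.2) shows that, with probability as near one as we please for large $n$,

$$v'M(Bn^{-1/2}v)\le-cBn^{-1/2}/2\qquad\text{for all unit vectors }v. \tag{4.3}$$

By Brouwer's theorem, a continuous vector field that points inwards on the boundary of a ball vanishes somewhere in the ball. Thus, if $\psi$ has no jumps, $M$ has a zero with $|t|\le Bn^{-1/2}$. This proves (b).

If $\psi$ is non-decreasing, $v'M(rv)$ is non-increasing in $r$. Then (4.3) gives $|M(t)|\ge cBn^{-1/2}/2$ whenever $|t|\ge Bn^{-1/2}$. As $s>1/2$, (c) follows. □

*Remark.* This remark is not used in the proof of (1.5). JW also consider general bounded scores, made up of a step part, a piecewise linear part and a smooth part $\Psi_a$. Their conditions make the first two parts regular, by the argument of Lemma 2.1. The smooth part is regular if, for some $\delta>0$,

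$$E\{(1+Z^2)\Lambda(Z)\}<\infty,\qquad\Lambda(z)=\sup_{|u|\le\delta(1+|z|)}|\Psi_a''(z+u)|. \tag{4.4}$$

Indeed, $\omega_\varepsilon(z)\le\varepsilon(1+|z|)\Lambda(z)$ for $\varepsilon\le\delta$. Also $|\Psi_a'(z)|\le C/\ell+\ell\Lambda(z)$ for $0<\ell\le\delta(1+|z|)$, which yields $\Psi_a'(z)^2\le C(1+|z|)^{-2}+C\Lambda(z)$.

Condition (4.4) covers both sufficient conditions that JW give for their Condition (M3). We do not claim (4.1) under (M3) as printed, because there the moment weighted by $z^2$ allows shifts but no dilations, and (3.1) can then fail.

For an example, take $p=\sigma=1$. Let $Z$ equal $0$ with probability $1/2$, and $4^\nu$ with probability proportional to $\nu^{-2}$ for $\nu\ge3$. Let

$$\Psi(z)=\chi_0(z)+\sum_{\nu\ge3}\chi((4^\nu-z)/2^\nu).$$

Here $\chi_0$ is smooth, odd and supported in $[-1,1]$ with $\chi_0'(0)=1$, and $\chi\ge0$ is smooth and supported in $[1,2]$ with $\chi(3/2)=1$. Then $z\Psi''(z)$ is bounded and $\Psi$ vanishes within distance one of each $4^\nu$, so (M3) holds. Also $\gamma=1/2$ and $\gamma^*=M_n(0,1)=0$. But for $n=4^\nu$ and $\rho=1-\tfrac32n^{-1/2}$, $M_n(0,\rho)$ is at least the proportion of errors equal to $4^\nu$, which is of order $(\log n)^{-2}$.

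## 5. Asymptotic relations

THEOREM 5.1. *Suppose that* (D), (L1)–(L4) *and* (M1) *hold, and let* $\lambda_n$ *be a one-step L-estimator of either type. Then M-estimators with the related score exist, and each of them satisfies*

$$\lambda_n-\mu_n-T_L(F)a_1=T_L(F)\,\frac{\sigma_n-\sigma}{\sigma}\,a_1+O_p(n^{-s}),\qquad s=\begin{cases}1&\text{if }m=0,\\3/4&\text{otherwise.}\end{cases} \tag{5.1}$$

*If* $m=0$, *then* $\mu_n$ *can be chosen to solve the estimating equation exactly with probability tending to one. If* $h\ge0$ *and all* $w_i\ge0$, *then* (5.1) *holds for every sequence satisfying* (1.3).

PROOF. By Lemma 2.1, Theorem 4.1 applies with $\Psi=\Psi_L$, $\gamma=1$, $\gamma^*=T_L(F)$ and $\hat\theta_n=\theta_n$. Subtracting (4.1) from the representation in Theorem 3.1 gives (5.1). The remaining assertions are parts (a)–(c) of Theorem 4.1. □

In particular, under these conditions the two slope estimators differ by $O_p(n^{-s})$ whether or not $F$ is symmetric.

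The cases $m=0$ and $h=0$ are Theorems 6.1 and 6.2 of JW. Their coefficients $\gamma_2/\gamma_1$ and $\xi_2/\xi_1$ equal $T_L(F)$ in these two cases. Their formulae print $\sigma_n-\sigma$ where (5.1) has $(\sigma_n-\sigma)/\sigma$, and the divisor is necessary. For example, if $p=1$, $h\equiv1$ and $m=0$, then $\lambda_n=\bar Y$, $\Psi_L(z)=z-EZ$ and $\mu_n=\bar Y-(\sigma_n/\sigma)EZ$. In this example (5.1) holds with no remainder.
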